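# Covariance-Aware Private Mean Estimation from a Short List

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is *$\ell$-list replicable* if, with high probability, its output lies in a list of $\ell$ accurate answers that depends only on the data distribution. We ask for the smallest list size $\ell(d)$ for estimating the mean of a $d$-dimensional Gaussian in Mahalanobis distance, with no prior bounds on the parameters. With known covariance the answer is $d+1$, while estimating the covariance requires lists of size $\Omega(d^2)$. We prove that
$$3d\le \ell(d)\le d^{3/2}+2d+1,$$
and that $\ell(d)=3d$ for $d\le3$. Thus unknown covariance raises the list size in every dimension, but asymptotically by much less than the cost of estimating it. The upper bound is achieved with differential privacy. The lower bound holds for all estimators, however many samples they use.

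## 1 Introduction

Two analysts who run the same estimator on samples from the same population will usually report different numbers, especially if the estimator adds noise for privacy. We can still ask that their reports come from a short list determined by the population. This requirement is called *list replicability* [CMY23, DPVV23]. The best possible list size is closely tied to the number of random bits needed by replicable and private algorithms [HM25].

**Background: Covariance-Aware Mean Estimation.** Given samples from $\mathcal N(\mu,\Sigma)$, we want a point $y$ with
$$\|y-\mu\|_\Sigma=\|\Sigma^{-1/2}(y-\mu)\|_2\le\alpha .$$
Brown, Gaboardi, Smith, Ullman, and Zakynthinou [BGSUZ21] solved this problem privately with a number of samples nearly linear in $d$, without any bounds on $\mu$ or $\Sigma$. Privately estimating $\Sigma$ takes $\Omega(d^{3/2})$ samples [KMS22]. Their estimators therefore adapt to the covariance without paying for an estimate of it.

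Both of their estimators sample from a continuous distribution, so they never return the same estimate twice. When $\Sigma$ is known, rounding fixes this. The rounding scheme and matching lower bound that Dixon, Pavan, Vander Woude, and Vinodchandran [DPVV23] give for $d$ coins apply to a Gaussian mean, and the optimal list size is $d+1$. The same size suffices if $\Sigma$ has known upper and lower bounds, since we can round finely enough for every admissible $\Sigma$.

**The Rounding Bottleneck.** Without such bounds, the rounding cells must adapt to $\Sigma$. Cells that are too long in some direction destroy accuracy. Cells that are too thin scatter the estimate over many outputs. The choice of cells must also be stable from sample to sample, so it appears to amount to a list-replicable estimate of the covariance.

That route is expensive. By a standard application of Lebesgue's covering theorem, estimating $\Sigma$ to within a fixed spectral factor requires more than $d(d+1)/2$ outputs. A Gaussian has
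$$D=d(d+3)/2$$
parameters, and rounding all of them to a vertex of a triangulation gives lists of size $D+1$. Can a mean estimator avoid this cost, as it avoids the sample cost of the covariance?

**Our Work: Short Lists with Unknown Covariance.** It can do better than $D+1$ exactly when $d\ge3$, and the saving grows with the dimension.

**Theorem 1.1 (Informal).** *For $d\ge3$, there is an $(\varepsilon,\delta)$-differentially private estimator with the following guarantee. For every $\mu$ and every positive definite $\Sigma$, there is a list of at most*
$$\min\{D,\ d^{3/2}+2d+1\}$$
*points within Mahalanobis distance $\alpha$ of $\mu$ that contains the output with high probability. The sample size does not depend on $\mu$ or $\Sigma$.*

Unknown covariance does have a cost, even without privacy.

**Theorem 1.2 (Informal).** *For every estimator, every sample size, and every $\alpha$, there is a Gaussian on which no point within Mahalanobis distance $\alpha$ of the mean is output with probability above $1/(3d)$. Hence lists of size $3d$ are necessary.*

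The formal statements are Theorems 3.2 and 4.1. Together they give $\ell(1)=3$, $\ell(2)=6$, and $\ell(3)=9$. The corresponding values of $D+1$ are $3$, $6$, and $10$.

Two questions remain open. We do not determine the growth of $\ell(d)$ between $d$ and $d^{3/2}$. Also, our saving is only in the number of outputs. The estimator learns the whole Gaussian internally, and we give no explicit bound on how its sample size or running time depends on $d$.

### 1.1 Techniques

**The Rounding Estimator.** We need a uniformly continuous way to assign to each Gaussian a probability distribution on a few accurate points. A triangulation of the parameter space does this with $D+1$ points. We lower its dimension one step at a time.

We use the fact that an answer that is accurate for a small ellipsoid is accurate for every ellipsoid containing it. Shrinking the columns of the Cholesky factor of $\Sigma$ at different rates stretches the $d$ mean directions of the parameter space and contracts its $\binom d2$ correlation directions. On sets of dimension above roughly $d^{3/2}$, the contraction wins. This lets us cancel the obstruction to removing a top-dimensional simplex, using corrections on simplices that represent ever larger ellipsoids.

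The main difficulty is that the corrections must be integers and each simplex may receive only boundedly many. We achieve this with randomized rounding and an online balancing argument.

**The Lower Bound.** Topological lower bounds for list replicability usually work on a fixed compact family of distributions. No such family suffices here, since each admits lists of size $d+1$.

We use an unbounded regression family with $3d-1$ parameters and fit this model to the distribution of the estimator's own outputs. The fit can be far from the true parameters. However, the fits obtainable from a bounded number of points occupy bounded volume in an invariant measure. Averaging over translates then finds spheres on which a degree argument applies. It shows that the fits cover a set of positive measure, which requires $3d$ points.

### 1.2 Additional Related Work

**Replicable and Private Estimation.** The closest earlier result is due to Bun et al. [BGH+23]. They make an estimator of [BGSUZ21] replicable using shared randomness, after discretizing at a scale set by the smallest eigenvalue of $\Sigma$. The number of possible outputs then grows with the condition number. Topological bounds on list size appear in [CMY23, DPVV23, CCMY24, BHH+26]. Gaucher et al. [GLS+26] show a different cost of unknown covariance: it rules out dimension-free private mean estimation in Euclidean distance.

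**Geometric Tools.** Solan, Solomon, and Weiss [SSW17] proved that, for $d\ge2$, no point set meets every convex body of volume one in a positive and bounded number of points. This obstructs the simplest use of a fixed grid.

Our upper bound adapts several known ideas:

- Pushing an obstruction to infinity with bounded congestion comes from Block and Weinberger [BW92].
- Random approximation by cellular chains goes back to the deformation theorem of Federer and Fleming [FF60].
- Filling cycles along a contracting flow is used for symmetric spaces by Leuzinger [Leu14].
- Lowering dimension through the primary obstruction is classical in dimension theory; see [Dra09] for a large-scale version.

The lower bound is modeled on the use of simplices of bounded volume by Gromov and Thurston [Gro82].

### 1.3 Organization

Section 2 gives definitions and describes the space of Gaussians. Section 3 constructs the estimator, and Section 4 proves the lower bound. Appendix A proves an approximation lemma.

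## 2 Preliminaries

**Definition 2.1 (Differential Privacy [DMNS06]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(x)\in W]\le e^\varepsilon\Pr[\mathcal A(x')\in W]+\delta$ for all events $W$ and all data sets $x,x'$ that differ in one record.

**Definition 2.2 (List Replicability).** An estimator $\mathcal A$ on $n$ samples is $(\ell,\alpha,\beta)$-list replicable if, for every $\mu$ and $\Sigma\succ0$, there is a set $Y$ of at most $\ell$ points, each satisfying $\|y-\mu\|_\Sigma\le\alpha$, with
$$\Pr_{x\sim\mathcal N(\mu,\Sigma)^{\otimes n}}[\mathcal A(x)\in Y]\ge1-\beta .$$
We write $\ell(d)$ for the least $\ell$ for which such estimators exist for all $\alpha,\beta>0$.

**Lemma 2.3 (Private Gaussian Learning [AAK21, KMSSU22]).** *For $\gamma,\beta,\varepsilon,\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-differentially private algorithm that takes $\mathrm{poly}(d,1/\gamma,1/\varepsilon,\log(1/\beta\delta))$ samples from any nondegenerate Gaussian and, with probability $1-\beta$, returns a Gaussian within total variation distance $\gamma$ of it.*

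**The Space of Gaussians.** Let $G$ be the $D$-dimensional group of matrices
$$g=\begin{pmatrix}1&0\\ \mu&L\end{pmatrix},$$
where $L$ is lower triangular with positive diagonal. Rows and columns are indexed by $0,\dots,d$. We identify $g=(\mu,L)$ with the map $z\mapsto\mu+Lz$ and with the Gaussian $P_g=\mathcal N(\mu,LL^T)$.

Give $G$ the left-invariant Riemannian metric $\|g^{-1}dg\|_F$. Total variation distance is also left-invariant. When either distance is small, the two agree up to factors depending only on $d$.

Let $E_r(g)=\{y:\|y-\mu\|_{LL^T}\le r\}$, and write $g'\preceq_r g$ if $E_1(g')\subseteq E_r(g)$. Translating $g$ to the identity gives the following.

**Fact 2.4.** *If $g''\preceq_r g'\preceq_s g$, then $g''\preceq_{s+rs}g$. If $\mathrm{dist}(g,g')\le R$, then $g'\preceq_r g$ for some $r$ depending only on $R$ and $d$.*

**A Uniform Triangulation.** The map $g\mapsto gg^T/\det(g)^{2/(d+1)}$ identifies $G$ with the symmetric space $SL_{d+1}(\mathbb R)/SO(d+1)$. The symmetric metric is left-invariant, so it is within constant factors of ours. Some discrete group $\Gamma$ of its isometries acts freely with compact quotient [Bor63]. Lifting a smooth triangulation of the quotient gives a triangulation $K$ of $G$, with vertex set $V$.

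There are finitely many simplices up to the action of $\Gamma$. Hence their diameters are at most some $R_0$, and balls of a given radius meet boundedly many of them. In distances and in the relation $\preceq_r$, a simplex stands for its barycenter.

Orient every simplex. Let $C_k$ be the group of finite integer $k$-chains of $K$, with boundary map $\partial$. A *$k$-cochain* is a homomorphism $\omega:C_k\to\mathbb Z$, and it is a *cocycle* if $\omega\partial=0$. Constants may depend on $d$, but never on a location in $G$.

## 3 The Rounding Estimator

**Definition 3.1 (Rounding Scheme).** An *$\ell$-scheme of radius $r$* assigns to each $g\in G$ a probability vector $p(g)$ on a fixed countable subset of $\mathbb R^d$. The support of $p(g)$ must consist of at most $\ell$ points of $E_r(g)$, and $p$ must be uniformly continuous in the $\ell_1$ norm.

Set $m=D$ for $d\le2$, and otherwise set
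$$m=\min\{D-1,\ 2d+\lceil(d-1)\sqrt d\,\rceil\}.$$
In both cases $m+1\le d^{3/2}+2d+1$.

### 3.1 Main Algorithm

> **Algorithm 1: Learn, Shrink, and Round**
>
> **Require:** Data set $x$. An $(m+1)$-scheme $p$ of radius $r\ge1$. Parameters $\alpha,\beta,\gamma,\varepsilon,\delta$.
>
> 1. Run the algorithm of Lemma 2.3 to obtain $\hat g=(\hat\mu,\hat L)$. If it does not return a nondegenerate Gaussian, **return** `FAIL`.
> 2. **Return** a point of largest weight under $p(\hat\mu,\frac\alpha r\hat L)$, breaking ties in a fixed order.

**Theorem 3.2 (Privacy and List Replicability).** *For every $d$ there are a scheme $p$ and a constant $c_d>0$ such that, for all $\alpha,\beta,\varepsilon,\delta\in(0,1)$, Algorithm 1 with $\gamma=c_d\alpha$ is $(\varepsilon,\delta)$-differentially private and $(m+1,\alpha,\beta)$-list replicable.*

The work lies in constructing the scheme.

**Proposition 3.3.** *There is an $(m+1)$-scheme of finite radius.*

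*Proof of Theorem 3.2.* Privacy follows by post-processing.

The map $s(\mu,L)=(\mu,\frac\alpha rL)$ is $(r/\alpha)$-Lipschitz, and $E_r(s(g))=E_\alpha(g)$. Take the support of $p(s(g))$ as the list for $P_g$. If $c_d$ is small enough, then with probability $1-\beta$,
$$\|p(s(\hat g))-p(s(g))\|_1<\frac1{m+1}.$$
The output has weight at least $1/(m+1)$ under the first vector, so it has positive weight under the second. ∎

For $d\le2$, we prove Proposition 3.3 by taking the barycentric coordinates of $g$ in $K$ and replacing each vertex by its mean. For the rest of this section, assume $d\ge3$.

### 3.2 Shrinking Ellipsoids Contracts Volumes

For $t>0$, define
$$a=\mathrm{diag}(1,e^{-c_1t},\dots,e^{-c_dt}),\qquad c_i=d-i+\tfrac1{2d}.$$
The map $g\mapsto ga$ keeps the mean and shrinks the ellipsoid. Call a dimension $k\le D$ *contracted* if $k=D$ or $k\ge2d+\lceil(d-1)\sqrt d\,\rceil$.

**Lemma 3.4.** *If $k$ is contracted, then $g\mapsto ga$ multiplies $k$-dimensional volumes by at most $e^{-t/2}$.*

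*Proof.* The derivative replaces $g^{-1}dg$ by $a^{-1}(g^{-1}dg)a$. It multiplies entry $(i,j)$ by $e^{(c_i-c_j)t}$, where $c_0=0$. The exponents $c_i-c_j$ are:

- $d$ positive numbers with sum $\binom d2+\frac12$;
- $d$ zeros;
- the number $-s$ with multiplicity $d-s$, for $1\le s<d$.

We must show that the $k$ largest sum to at most $-\frac12$. By integrality, it suffices that the $j=k-2d$ negative exponents nearest zero have absolute values summing to more than $\binom d2$.

The $i$-th smallest absolute value is at least $i/(d-1)$. So the sum exceeds $j^2/(2(d-1))$, which is at least $\binom d2$ when $j\ge(d-1)\sqrt d$. For $k=D$ the sum is $d(d^2-1)/6$, which exceeds $\binom d2$ because $d\ge3$. ∎

### 3.3 A Sparse Pullback of Cocycles

We first approximate $g\mapsto ga$ by a random map on chains. Let $\eta=1/(4(D+1))$. Let $\xi,\xi'\in[0,\eta]^V$ be independent vectors with independent uniform coordinates. For a simplex $\sigma$, let $N(\sigma)$ be the set of vertices of the simplices that meet $\sigma a$.

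**Lemma 3.5 (Random Approximation).** *For every $t$ there are homomorphisms $F_\xi:C_j\to C_j$ and $J_{\xi,\xi'},S_\xi:C_j\to C_{j+1}$, for all $j$, with the following properties.*

1. *Almost surely, $\partial F_\xi=F_\xi\partial$ and*
$$F_\xi-F_{\xi'}=\partial J_{\xi,\xi'}+J_{\xi,\xi'}\partial,\qquad \mathrm{id}-F_\xi=\partial S_\xi+S_\xi\partial .$$
*The exceptional set is a countable union of null events, each depending on finitely many coordinates.*
2. *The three images of a simplex $\sigma$ have $\ell_1$ norm at most a constant $M_t$ and lie within distance $M_t$ of $\sigma$. The chains $F_\xi\sigma$ and $J_{\xi,\xi'}\sigma$ use only vertices and random coordinates in $N(\sigma)$.*
3. *If the dimension of $\sigma$ is contracted, then $\mathbb E\|F_\xi\sigma\|_1+\mathbb E\|J_{\xi,\xi'}\sigma\|_1\le Ce^{-t/2}$, where $C$ is independent of $t$.*

The proof is in Appendix A. Fix $t$ large enough that $(D+2)Ce^{-t/2}\le\frac12$. Since every $c_i$ is positive, we may also require that
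$$ag\text{ maps the unit ball of }\mathbb R^d\text{ into itself whenever }\mathrm{dist}(g,I)\le3R_0. \tag{1}$$
From now on, constants may depend on $t$.

The pullback $\omega F_\xi$ is small on average, but repeated pullbacks could create large values at rare locations. The next lemma prevents this for $k<D$. We will handle $k=D$ by splitting cocycles.

**Lemma 3.6 (Sparse Pullback).** *Let $m<k\le D$. There are weights $w(\sigma,\tau)\ge0$ with $\sum_\tau w(\sigma,\tau)\le\frac12$ such that every $k$-cocycle $\omega$ has a random $k$-cocycle $\Theta_\xi\omega$ with these properties.*

1. *$\mathbb E|\Theta_\xi\omega(\sigma)|\le\sum_\tau w(\sigma,\tau)|\omega(\tau)|$.*
2. *The value $\Theta_\xi\omega(\sigma)$ depends on $\xi$ only through its coordinates in $N(\sigma)$. It is zero unless $\omega$ is nonzero on a simplex with vertices in $N(\sigma)$.*
3. *$\omega-\Theta_\xi\omega=\zeta\partial$ for a cochain $\zeta$ with $|\zeta(\rho)|\le C\sum_{\mathrm{dist}(\tau,\rho)\le C}|\omega(\tau)|$.*
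4. *$\|\Theta_\xi\omega\|_\infty\le C\|\omega\|_\infty$. If $k<D$, then also $\|\Theta_\xi\omega\|_\infty\le\frac12\|\omega\|_\infty+k+1$.*

*Proof.* Write $c[\tau]$ for the coefficient of $\tau$ in a chain $c$. If $k=D$, take $\Theta_\xi\omega=\omega F_\xi$, $\zeta=\omega S_\xi$, and $w(\sigma,\tau)=\mathbb E|(F_\xi\sigma)[\tau]|$.

If $k<D$, then both $k$ and $k-1$ are contracted. Set
$$w(\sigma,\tau)=\mathbb E|(F_\xi\sigma)[\tau]|+\sum_{\rho\text{ facet of }\sigma}\mathbb E|(J_{\xi,\xi'}\rho)[\tau]| .$$
Our choice of $t$ bounds the row sums by $\frac12$.

Define the real-valued cochains $\bar\omega=\mathbb E[\omega F_\xi]$ and $u_\xi=\mathbb E_{\xi'}[\omega J_{\xi,\xi'}]$. Since $\omega\partial=0$, Lemma 3.5 gives $\omega F_\xi=\bar\omega+u_\xi\partial$. Round each value of $u_\xi$ toward zero to obtain an integer cochain $\tilde u_\xi$, and put
$$\Theta_\xi\omega=\omega F_\xi-\tilde u_\xi\partial=\bar\omega+(u_\xi-\tilde u_\xi)\partial .$$

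The first expression is an integer cocycle. Since $|\tilde u_\xi|\le|u_\xi|$, it gives properties 1 and 2 and the first bound in property 4. The second expression gives the other bound, because a $k$-simplex has $k+1$ facets. Property 3 holds with $\zeta=\omega S_\xi+\tilde u_\xi$. ∎

### 3.4 Primitives with Bounded Load

The *load* of a countable family of cochains $(\omega_i)$ is $\sup_\sigma\sum_i|\omega_i(\sigma)|$.

**Lemma 3.7.** *Let $m<k\le D$, and let $(\omega_i)$ be a family of $k$-cocycles with finite load. There is a family $(\zeta_i)$ with finite load such that $\zeta_i\partial=\omega_i$. Moreover, there is an $r$ such that whenever $\zeta_i(\rho)\ne0$, some $\sigma\preceq_r\rho$ has $\omega_i(\sigma)\neq0$.*

*Proof.* We process cocycles one at a time, starting from the $\omega_i$. Processing an input $\omega$ means choosing a fresh vector $\xi$ and forming the output $\Theta_\xi\omega$.

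If $k<D$, the output is the only *child* of $\omega$. If $k=D$, every cochain is a cocycle. We then write the output, without cancellation, as a sum of signed indicators of single simplices, and these are the children. Children become inputs in turn. We interleave the work so that every descendant is eventually processed.

By Lemma 3.6(4), all inputs and outputs have values bounded by one constant, whatever the choices of $\xi$.

*Controlling the load.* Let $\omega^j$ be the input at step $j$. Enumerate $V$, and reveal the coordinates of $\xi$ in that order. This gives the martingale decomposition
$$|\Theta_\xi\omega^j(\sigma)|=\mathbb E|\Theta_\xi\omega^j(\sigma)|+\sum_{v\in N(\sigma)}\Delta^j_v(\sigma), \tag{2}$$
where $\Delta_v^j(\sigma)$ is the change in conditional expectation on revealing $\xi_v$.

View $\Delta^j_v$ as a vector indexed by the boundedly many $\sigma$ with $v\in N(\sigma)$. It has bounded norm, and it vanishes unless $\omega^j$ is nonzero within bounded distance of $v$. It also has mean zero given the earlier coordinates. So we can choose $\xi_v$ with
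$$\Big\langle\Delta_v^j,\ \sum_{i<j}\Delta_v^i\Big\rangle\le0 .$$
The valid choices have positive measure. We may therefore also keep the conditional probability of every exceptional event from Lemma 3.5 equal to zero.

Suppose the first $j$ inputs have load at most $\Lambda$. They are integer-valued, so $O(\Lambda)$ of them are nonzero near $v$. Hence
$$\Big\|\sum_{i\le j}\Delta^i_v\Big\|_2^2\le\sum_{i\le j}\|\Delta^i_v\|_2^2=O(\Lambda).$$
Summing (2) and using Lemma 3.6(1), the first $j$ outputs have load at most $\Lambda/2+C'\sqrt\Lambda$. The constant $C'$ is independent of $j$ and $\Lambda$.

The first $j+1$ inputs are original cocycles or children created in the first $j$ steps. If $\Lambda_0$ is the original load, their load is at most
$$\Lambda_0+\Lambda/2+C'\sqrt\Lambda .$$
This is at most $\Lambda$ when $\Lambda$ is large. By induction, the family of all inputs has load at most $\Lambda$.

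*The primitives.* Let $\zeta_i$ be the sum of the cochains from Lemma 3.6(3), taken over $\omega_i$ and all its descendants. The load bound shows that these sums are finite at every simplex and that $(\zeta_i)$ has finite load. Each output cancels against its children, so $\zeta_i\partial=\omega_i$.

*The supports.* Suppose a child is nonzero at $\sigma$. By Lemma 3.6(2), its parent is nonzero at a simplex with barycenter $\sigma g a g'$, where $\mathrm{dist}(g,I)\le R_0$ and $\mathrm{dist}(g',I)\le2R_0$. Following parents back to $\omega_i$, we reach a simplex in its support with barycenter
$$\sigma\,g_1\,(a g_1'g_2)(a g_2'g_3)\cdots(a g_j').$$
By (1), each factor in parentheses maps the unit ball into itself. This simplex is therefore $\preceq_r\sigma$, with $r$ independent of the number of generations.

Finally, $\zeta_i$ is supported within bounded distance of the supports of $\omega_i$ and its descendants. Fact 2.4 completes the proof. ∎

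Call a homomorphism $T$ between chain groups *tame* if $\sup_\sigma\|T\sigma\|_1<\infty$ and, for some $r$, every simplex $\tau$ in $T\sigma$ satisfies $\tau\preceq_r\sigma$. The identity and $\partial$ are tame. By Fact 2.4, so are sums and compositions of tame homomorphisms.

**Corollary 3.8.** *There are tame homomorphisms $T_k:C_k\to C_{k+1}$, for $m\le k\le D$, such that*
$$\partial T_k+T_{k-1}\partial=\mathrm{id}\quad\text{on }C_k,\qquad m<k\le D. \tag{3}$$

*Proof.* Start with $T_D=0$ and work downward. Given $T_k$, put $A=\mathrm{id}-\partial T_k$. Then $A\partial=0$. This is trivial for $k=D$, and otherwise follows from (3) in degree $k+1$.

The cochains $\omega_\tau(\sigma)=(A\sigma)[\tau]$ are therefore cocycles. They have finite load because $A$ is tame. Apply Lemma 3.7 and set $T_{k-1}\rho=\sum_\tau\zeta_\tau(\rho)\tau$. Then $T_{k-1}\partial=A$. The load and support guarantees, together with Fact 2.4, show that $T_{k-1}$ is tame. ∎

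### 3.5 Lowering the Dimension

For $k\ge2$, let $X_k$ be the complex on $V$ consisting of the $k$-skeleton of $K$ and *all* subsets of $V$ of size at most three. Its points are probability vectors on $V$, with the $\ell_1$ metric.

The added edges and triangles make every nonempty induced subcomplex simply connected. They let us reach a distant simplex in one step, and they let us ignore base points in homotopy groups.

**Lemma 3.9.** *For $m<k\le D$, there are a number $r$ and a uniformly continuous map $\Phi_k:X_k\to X_{k-1}$ such that every vertex in the support of $\Phi_k(x)$ is $\preceq_r$ some vertex in the support of $x$.*

*Proof.* Since $m\ge8$, the complex $X_{k-2}$ contains all the added edges and triangles. Let $\Phi_k$ be the identity there.

Let $X$ be an induced subcomplex of $X_{k-1}$. If a $k$-simplex $\tau$ of $K$ has its vertices in $X$, its boundary sphere defines a class $\langle\tau\rangle\in\pi_{k-1}(X)$. Extend this notation linearly to chains. For a $(k+1)$-simplex $\upsilon$ of $K$ with vertices in $X$,
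$$\langle\partial\upsilon\rangle=0. \tag{4}$$
Indeed, the $(k-1)$-skeleton of $\upsilon$ is $(k-2)$-connected, so (4) follows from the Hurewicz theorem and $\partial\partial=0$.

For a $(k-1)$-simplex $\rho$, let $X(\rho)$ be the subcomplex of $X_{k-1}$ induced on the vertices of $\rho$ and $T_{k-1}\rho$. Define $\Phi_k:\rho\to X(\rho)$ by modifying the inclusion in the interior of $\rho$, so as to add a sphere of class $-\langle T_{k-1}\rho\rangle$.

For a $k$-simplex $\sigma$, let $X(\sigma)$ be induced on the vertices of $T_k\sigma$ and of all $X(\rho)$ with $\rho$ a facet of $\sigma$. By (3) and (4), the map already defined on the boundary of $\sigma$ has class
$$\langle\sigma-T_{k-1}\partial\sigma\rangle=\langle\partial T_k\sigma\rangle=0\quad\text{in }\pi_{k-1}(X(\sigma)).$$
It therefore extends to a map $\sigma\to X(\sigma)$. The support condition follows from tameness and Fact 2.4.

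It remains to make these choices uniformly. Tameness bounds the number of vertices and the coefficients in each problem. So there are only finitely many isomorphism types of the data $(X(\rho),\rho,T_{k-1}\rho)$, and we use one map for each type. There are then finitely many types of extension problem for $\sigma$, and we use one extension for each. Thus $\Phi_k$ has a common modulus of continuity on all simplices.

If $x,x'\in X_k$ are close, their normalized coordinatewise minimum is close to both and shares a simplex with each. Hence $\Phi_k$ is uniformly continuous on $X_k$. ∎

*Proof of Proposition 3.3.* Barycentric coordinates map $G$ uniformly continuously into $X_D$. Apply $\Phi_D,\dots,\Phi_{m+1}$ in turn. By Fact 2.4, the result at $g$ is supported on at most $m+1$ vertices $v\preceq_r g$, for one fixed $r$. Replace each vertex by its mean, which lies in $E_1(v)\subseteq E_r(g)$. ∎

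## 4 A Lower Bound on the List Size

**Theorem 4.1.** *Let $\mathcal A$ be any randomized estimator on $n$ samples, and let $\alpha>0$. There is a Gaussian $P_g$ such that*
$$\Pr_{x\sim P_g^{\otimes n}}[\mathcal A(x)=y]\le\frac1{3d}\qquad\text{for every }y\in E_\alpha(g).$$
*In particular, no estimator is $(3d-1,\alpha,\beta)$-list replicable with $\beta<1/(3d)$.*

### 4.1 A Regression Family

Let $H$ be the subgroup of $G$ consisting of the pairs $(\mu,L)$ with
$$L=\begin{pmatrix}I&0\\ b^T&1\end{pmatrix}\mathrm{diag}(e^{u_1},\dots,e^{u_d}),\qquad b\in\mathbb R^{d-1}.$$
Its Gaussians have $d-1$ independent covariates and one response. The coordinates $(\mu,b,u)$ identify $H$ with $\mathbb R^{3d-1}$, and the group law is
$$(\mu,b,u)(\mu',b',u')=\big(\mu+L\mu',\ (b_j+e^{u_d-u_j}b_j')_{j<d},\ u+u'\big).$$
Right multiplication has a triangular Jacobian with unit diagonal. So Lebesgue measure $\nu$ in these coordinates is right-invariant.

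The group $H$ is solvable and hence amenable. We use this through Leptin's condition [Pat88]: for every compact $A\subseteq H$, there is a compact $F\subseteq H$ of positive measure with
$$\nu(FA)\le2\nu(F). \tag{5}$$

For a distribution $Q$ on $\mathbb R^d$ with invertible covariance, define its *fit* $\pi(Q)=(\mu,b,u)\in H$ as follows:

- $\mu$ is the mean of $Q$;
- $b$ is the vector of least-squares slopes of the last coordinate on the others;
- $e^{2u_j}$ is the smallest variance of $y_j-\sum_{i<j}\lambda_iy_i$ over all coefficients $\lambda$.

The fit depends only on the first two moments. For $h\in H$, the group law gives $\pi(P_h)=h$ and $\pi(hQ)=h\pi(Q)$, where $hQ$ is the pushforward of $Q$.

### 4.2 Finite Sets Have Fits of Bounded Volume

**Lemma 4.2.** *Let $Y$ be a set of at most $N$ points of Euclidean norm at most $r$. The fits of all nondegenerate distributions on $Y$ form a set of $\nu$-measure at most $C(d,N,r)$.*

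*Proof.* We integrate over $b$, then $u$, then $\mu$.

*The slopes.* Fix $\mu$ and $u$. Let $Q$ have weights $w_y$ and fit $(\mu,b,u)$. Write $\tilde y$ for the first $d-1$ coordinates of $y-\mu$.

We choose points $y^1,\dots,y^{d-1}\in Y$ successively. Let $f_j$ be the unique functional of the form $z_j-\sum_{i<j}\lambda_iz_i$ that vanishes on $\tilde y^1,\dots,\tilde y^{j-1}$. Its variance under $Q$ is at least $e^{2u_j}$. So we can choose $y^j$ with
$$w_{y^j}f_j(\tilde y^j)^2\ge e^{2u_j}/N .$$
In particular $f_j(\tilde y^j)\neq0$, so the next functional is well defined.

The variance of $\langle b,\tilde y\rangle$ is at most that of the response, which is at most $r^2$. Hence
$$|\langle b,\tilde y^j\rangle|\le r/\sqrt{w_{y^j}}\le r\sqrt N\,e^{-u_j}|f_j(\tilde y^j)| .$$
Gaussian elimination gives $\det(\tilde y^1,\dots,\tilde y^{d-1})=\prod_jf_j(\tilde y^j)$. So these inequalities confine $b$ to a parallelepiped of volume $(2r\sqrt N)^{d-1}e^{-\sum_{j<d}u_j}$.

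Given $\mu$ and $u$, this parallelepiped depends only on the chosen tuple, and there are at most $N^{d-1}$ tuples. Since $e^{u_d}\le r$, the possible slopes have total volume at most $Ce^{-\sum_{j\le d}u_j}$.

*The scales.* The distributions on $Y$ with mean $\mu$ form a polytope. By Carathéodory's theorem, $Q\ge Q_0/N$ for one of its vertices $Q_0$. The support $S$ of $Q_0$ is affinely independent. Outside a null set of means, $|S|=d+1$, and the weights of $Q_0$ are the barycentric coordinates $\theta_0,\dots,\theta_d$ of $\mu$ in $S$.

Since $\mathrm{Cov}(Q)-\mathrm{Cov}(Q_0)/N$ is positive semidefinite, we have $u_j\ge u_j(Q_0)-\frac12\log N$ for all $j$. The integral of $e^{-\sum_ju_j}$ over this region is
$$N^{d/2}\det\mathrm{Cov}(Q_0)^{-1/2}.$$

*The mean.* Let $v_S=d!\,\mathrm{Vol}(\mathrm{conv}\,S)$. The determinant of $\mathrm{Cov}(Q_0)$ equals that of the second-moment matrix of $(1,y)$, which is $v_S^2\prod_i\theta_i$. Also, $d\mu=v_S\,d\theta_1\cdots d\theta_d$. Therefore
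$$\int_{\mathrm{conv}\,S}\det\mathrm{Cov}(Q_0)^{-1/2}\,d\mu=\int\prod_{i=0}^d\theta_i^{-1/2}\,d\theta_1\cdots d\theta_d .$$
This Dirichlet integral is finite and independent of $S$. Summing over the at most $2^N$ choices of $S$ proves the lemma. ∎

### 4.3 Averaging and Degree

*Proof of Theorem 4.1.* Let $q_y(h)$ be the probability of output $y$ under $P_h$. Suppose, for a contradiction, that every $h\in H$ has some $y\in E_\alpha(h)$ with $q_y(h)>1/(3d)$.

*The likely outputs.* Let $Q_h$ be the distribution that gives $y$ weight proportional to
$$\big(q_y(h)-\tfrac1{3d}\big)_+\,\big(2\alpha-\|h^{-1}y\|_2\big)_+ .$$
It is supported on at most $3d-1$ points of $E_{2\alpha}(h)$.

Fix a compact neighborhood $U$ of the identity in $H$. Choose a finite $U_0\subseteq U$ that approximates every Gaussian in $U$ to within total variation distance $1/(6dn)$. If $y$ is in the support of $Q_{hz}$ for some $z\in U$, then $q_y(hz_0)>1/(6d)$ for some $z_0\in U_0$. So the distributions $Q_{hz}$, for $z\in U$, use at most $6d|U_0|$ points in total.

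It follows that the moments of $Q_h$ are continuous in $h$, and that only countably many points are ever used. The set
$$Z=\{\pi(Q_h):h\in H,\ Q_h\text{ nondegenerate}\}$$
is thus covered by countably many smooth images of sets of dimension at most $3d-2$. Hence $\nu(Z)=0$. We will show that $\nu(Z)>0$.

*A homotopy of bounded volume.* For $s\in[0,1]$, put $Q_{h,s}=(1-s)Q_h+sP_h$. Define
$$W(h)=\{\pi(h^{-1}Q_{hz,s}):z\in U,\ s\in[0,1],\ Q_{hz,s}\text{ nondegenerate}\}.$$

The first two moments of the Gaussians in $U$ form a compact subset of the interior of the convex hull of $\{(y,yy^T):y\in\mathbb R^d\}$. So they can all be matched by distributions on one fixed finite set. The distributions $h^{-1}Q_{hz}$ add boundedly many points of bounded norm. Lemma 4.2 now gives a constant $C_0$ with
$$\nu(W(h))\le C_0\qquad\text{for all }h\in H. \tag{6}$$

*Finding an unblocked sphere.* Fix an integer $J>2C_0/\nu(U)$. Choose closed Euclidean balls $B_1,\dots,B_J$ in the coordinates of $H$, centered at the identity. Let their radii grow quickly enough that the compact sets $A_i=U(\partial B_i)^{-1}$ are disjoint. Put $A=\bigcup_iA_i$.

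Say that $g\in H$ is *blocked at $i$* if $\pi(Q_{gz,s})=g$ for some $z\in\partial B_i$ and $s\in[0,1]$. In that case every $v\in Uz^{-1}$ satisfies $v\in W(gv^{-1})$, because $gz=(gv^{-1})(vz)$ and $vz\in U$. The set $Uz^{-1}$ lies in $A_i$ and has measure $\nu(U)$. Therefore
$$\nu(U)\cdot\#\{i:g\text{ is blocked at }i\}\le\int_A\mathbf 1[v\in W(gv^{-1})]\,d\nu(v).$$

Apply (5) to $A^{-1}$, and integrate over $g$ in the resulting set $F$. By right-invariance, Fubini's theorem, and (6), the right side integrates to at most
$$\int_{FA^{-1}}\nu(W(h))\,d\nu(h)\le2C_0\,\nu(F).$$
The average number of blocked indices is thus less than $J$. So a positive-measure set of points $g$ has an unblocked index.

*The degree argument.* Fix such a point $g$ and an unblocked index $i$. Define $\Psi(Q)\in\mathbb R^{3d-1}$ to consist of:

- the mean of $Q$;
- the $d-1$ covariances between the covariates and the response;
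- the $d$ leading principal minors of $\mathrm{Cov}(Q)$, each minus one.

The map $\Psi$ is continuous in the moments, even at degenerate distributions. It vanishes exactly when $Q$ is nondegenerate and $\pi(Q)$ is the identity. Hence the homotopy
$$(z,s)\mapsto\Psi(g^{-1}Q_{gz,s}),\qquad (z,s)\in B_i\times[0,1],$$
has no zero with $z\in\partial B_i$.

At $s=1$, it sends $z=(\mu,b,u)$ to
$$\Big(\mu,\ (e^{2u_j}b_j)_{j<d},\ (e^{2(u_1+\dots+u_j)}-1)_{j\le d}\Big).$$
This map vanishes only at the origin, where its derivative is invertible. Its Brouwer degree is therefore $\pm1$. By homotopy invariance, the map at $s=0$ also has a zero, which means that $g\in Z$. Thus $\nu(Z)>0$, a contradiction.

Finally, on the Gaussian given by the theorem, any $3d-1$ accurate points have total probability at most $1-1/(3d)$. This proves the statement about list replicability. ∎

## A Additional Proofs

*Proof of Lemma 3.5.* Choose a smooth $\Gamma$-invariant partition of unity $(\varphi_v)_{v\in V}$ subordinate to the open stars of $K$. Set $\psi(g)=(\varphi_v(ga))_{v\in V}$.

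For fixed $t$, the first two derivatives of $\psi$ are bounded uniformly over the simplices of $K$. This follows from cocompactness of $\Gamma$ and the fact that $g\mapsto ga$ commutes with left translations.

Take a fine edgewise (Freudenthal) subdivision of $K$. Let $f$ be affine on each small simplex and agree with $\psi$ at its vertices. The small simplices have boundedly many shapes. So, as the mesh tends to zero, $f$ and its derivatives on these simplices converge uniformly to those of $\psi$.

By Lemma 3.4, we can choose the mesh so that the following hold, with $C$ independent of $t$:

- $\|f-\psi\|_\infty\le\eta$;
- each small simplex has diameter at most one after right multiplication by $a$;
- $\mathrm{Vol}_j(f|_\sigma)\le Ce^{-t/2}$, counted with multiplicity, for every simplex $\sigma$ of $K$ of contracted dimension $j$.

*The chain maps.* Put $z(g)=f(g)+\xi$. Some coordinate of $\psi(g)$ is at least $1/(D+1)=4\eta$. Hence every coordinate $v$ within $\eta/2$ of the maximum of $z(g)$ has $\varphi_v(ga)>0$. These coordinates span a face of the simplex containing $ga$.

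Almost surely, no point of a small $j$-simplex has $j+2$ maximal coordinates, since this imposes $j+1$ randomly translated linear equations. Fix a finite subcomplex of $K$. For small enough $\theta>0$, normalizing the vector
$$\big((z_v(g)-\max_w z_w(g)+\theta)_+\big)_{v\in V}$$
then defines a map from this subcomplex into $K$ that preserves skeleta. Let $F_\xi$ be its cellular chain map.

To compute the coefficient of $\tau=(v_0,\dots,v_j)$ in $F_\xi\sigma$, count preimages of the barycenter of $\tau$. The coefficient is the signed number of points of $\sigma$ at which $v_0,\dots,v_j$ are all maximal. Almost surely, each small $j$-simplex contains at most one such point, and that point is interior and regular. The count does not depend on $\theta$ or on the finite subcomplex, so $F_\xi$ is a chain map on all of $K$.

Apply the same construction to $f(g)+s\xi+(1-s)\xi'$ on $K\times[0,1]$, where it is affine on each small prism. This gives the chain homotopy $J_{\xi,\xi'}$. The description by counting gives the locality, norm, and distance bounds for both maps. Each genericity condition involves finitely many coordinates.

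*Expected size.* Let $\lambda_\tau(z)=(z_{v_i}-z_{v_0})_{i=1}^j$. A small $j$-simplex $\sigma'$ contributes to $\tau$ only if $0\in\lambda_\tau(f(\sigma')+\xi)$. Conditioning on $\xi_{v_0}$ bounds the probability of this event by
$$\eta^{-j}\,\mathrm{Vol}_j(\lambda_\tau f(\sigma'))\le C\,\mathrm{Vol}_j(f(\sigma')).$$

For $J_{\xi,\xi'}$, let $\tau$ have dimension $j+1$. On its vertices, the pair $(\xi',\xi-\xi')$ has bounded density and bounded support. For each value of $\xi-\xi'$, a contribution requires $-\lambda_\tau(\xi')$ to lie in the prism
$$\lambda_\tau f(\sigma')+[0,1]\,\lambda_\tau(\xi-\xi').$$
This prism has $(j+1)$-volume at most $C\,\mathrm{Vol}_j(f(\sigma'))$, which gives the same probability bound up to a constant.

Only boundedly many $\tau$ can receive a contribution from a given $\sigma'$, independently of $t$. Summing over $\tau$ and $\sigma'$ proves property 3.

*The homotopy to the identity.* We define $S_\xi$ by induction on dimension. The map $F_\xi$ sends vertices to vertices. So $\sigma-F_\xi\sigma-S_\xi\partial\sigma$ is a reduced cycle, and by induction it has bounded norm and lies within bounded distance of $\sigma$.

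Up to the action of $\Gamma$, there are finitely many such cycles. Each is a boundary because $K$ is contractible. We can therefore choose a filling $S_\xi\sigma$ whose norm and distance from $\sigma$ are bounded in terms of $t$ and $d$. This gives $\mathrm{id}-F_\xi=\partial S_\xi+S_\xi\partial$. ∎
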